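# A Short Proof of the Path Cover Guarantee for Identifying Dynamic Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communities in a changing social network can be inferred by coloring individuals and observed groups so that switching, absence and visiting, at respective costs $\alpha,\beta_1,\beta_2$, are as cheap as possible. Tantipathananandh and Berger-Wolf proved that, for positive costs and disjoint groups at each time, their path cover algorithm comes within a factor $\max\{2,\,2\alpha/\beta_1,\,4\alpha/\beta_2\}$ of the optimum, even if individuals are sometimes unobserved. Their argument is an induction with three cases on the structure of an auxiliary graph. We give a direct proof of the same theorem. In any valid coloring, the edges that some individual crosses free of charge already form a path cover, and the bound follows by counting. The same proof gives their guarantee for fully observed populations. Three small examples show that the general factor is exact for this algorithm, for all positive costs.

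**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory.

**Keywords:** Approximation Algorithms, Community Identification, Dynamic Social Networks, Path Cover.

## 1. INTRODUCTION

A record of social activity often lists who was seen with whom, and when. The gatherings in such a record are short-lived, while the communities behind them may last a long time. Recovering those communities means deciding which gatherings continue one another, and which attendances are exceptions. The task is harder when individuals disappear from the record for a while.

Berger-Wolf and Saia [1] studied this question by linking similar groups across time. Tantipathananandh, Berger-Wolf and Kempe [6] cast it as a coloring problem with social costs and proved that problem NP-complete and APX-hard. Other approaches are surveyed by Rossetti and Cazabet [4]. The work closest to ours is that of Tantipathananandh and Berger-Wolf [5]. They showed that a matching algorithm from [6] has a constant approximation factor, depending only on the costs, when everyone is always observed. Their main result [5, Theorem 6] is a corresponding guarantee for a path cover algorithm when observations may be missing. We know of no other proof of that result.

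The difficult step in [5] is the lower bound on the optimum [5, Lemma 5]. Its proof assigns costs to subgraphs, sets up decomposition formulas for costs and for covers, and proceeds by induction on the number of edges. Disconnected graphs, connected graphs with several colors, and connected monochromatic graphs are treated separately. In the last case, the edges competing with a shortest edge are deleted, and paths of the smaller graph are joined together.

In this paper, we replace that argument by one observation. If an individual leaves a group and pays nothing up to and including its next observation, then its destination is forced: it is the next group of the same color. The edges crossed for free therefore never branch or merge, so they form a path cover. Everyone who crosses any other edge pays something. This requires no induction and no decomposition of the graph. We also show that the resulting factor is attained.

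The algorithm, the group graph and the upper bound on the algorithm's cost are due to [5], and we reprove what we need. We also borrow from [5] the idea of charging a crossing to a switch, an absence or half a visit. For fully observed data, [5, Lemma 2] already reads matchings directly off a coloring. Our contribution is an equally direct construction for the general case, together with the tight examples.

## 2. PRELIMINARIES

### 2.1 Notations and Definitions

We use the model of [5, 6]. There is a finite set $\mathcal I$ of individuals, and there are time steps $1,\dots,T$. An *interaction sequence* $\mathcal H=\langle H_1,\dots,H_T\rangle$ specifies, for each time $t$, a collection $H_t$ of pairwise disjoint nonempty subsets of $\mathcal I$, called *groups*. We write $t(g)$ for the time of a group $g$, and we regard groups at different times as different objects. An individual is *observed* at time $t$ if it belongs to a group of $H_t$.

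A *coloring* $\chi$ gives a color to each group, and to each individual at each time, whether observed or not. It is *valid* if groups at the same time have different colors.

### 2.2 Problem Formulation

A coloring charges an individual $i$ for three kinds of events.

1. A *switch* costs $\alpha$. It occurs when $i$ has different colors at times $t$ and $t+1$.
2. An *absence* costs $\beta_1$. It occurs when, at time $t$, $i$ has the color of a group of $H_t$ that does not contain $i$.
3. A *visit* costs $\beta_2$. It occurs when, at time $t$, $i$ belongs to a group of $H_t$ whose color differs from that of $i$.

Let $s(\chi)$, $a(\chi)$ and $v(\chi)$ count these events over all individuals and times. Given $\mathcal H$ and $\alpha,\beta_1,\beta_2\ge0$, the Minimum Community Interpretation problem asks for a valid coloring that minimizes

$$c(\chi)=\alpha\, s(\chi)+\beta_1\, a(\chi)+\beta_2\, v(\chi).$$

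We write $a_0(\chi)\le a(\chi)$ for the number of absences that occur while the individual concerned is unobserved.

## 3. APPROXIMATION ALGORITHMS

We first recall the group graph and the algorithm of [5]. We then analyze the general case and obtain the fully observed case as a corollary.

### 3.1 Group Graph

Call the groups of $\mathcal H$ *real*. To each real group $g$ we attach up to two *dummy* groups, omitting any that would be empty.

- If $t(g)>1$, the dummy $g^-$ lies at time $1$ and contains the individuals first observed in $g$.
- If $t(g)<T$, the dummy $g^+$ lies at time $T$ and contains the individuals last observed in $g$.

Dummies are only a bookkeeping device and cause no absences or visits.

Consider an individual $i$ that is observed at least once. The real and dummy groups containing $i$ lie at distinct times, starting at $1$ and ending at $T$. If $g$ and $h$ are consecutive in this list, we call $(i,g,h)$ a *leg*, with time interval $[t(g),t(h)]$. Two facts are immediate.

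**(L)** Each step from $t$ to $t+1$ lies in exactly one leg of $i$. Each time $t$ lies in at most two legs of $i$, and in two only if $i$ is observed at time $t$.

The *group graph* $D$ has the real and dummy groups as its vertices. It has an edge $(g,h)$ whenever some leg $(i,g,h)$ exists, and the weight $w(g,h)$ is the number of such legs. Time strictly increases along edges, so $D$ is acyclic. Each dummy lies on exactly one edge, either $(g^-,g)$ or $(g,g^+)$.

### 3.2 Approximation via Path Cover

#### 3.2.1 Path Cover Problem

A *path cover* $\mathcal P$ of $D$ is a partition of its vertices into directed paths, where a single vertex counts as a path. The edges of these paths are *covered*. We write $\bar w(\mathcal P)$ for the total weight of the other edges, that is, the number of legs on uncovered edges.

Since $D$ is acyclic, a set of edges is the covered set of a path cover exactly when no two of its edges share a tail and no two share a head. These sets are the matchings of a bipartite graph with tails on one side and heads on the other, as in the standard reduction [2]. A maximum weight bipartite matching can be found in polynomial time [3], so the same holds for a cover minimizing $\bar w$.

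#### 3.2.2 Algorithm Description

A special color $\epsilon$ is given to no group.

> **Algorithm 1** PathCoverCommunities (PCC) [5]
>
> 1. Build $D$ and find a path cover $\mathcal P^*$ minimizing $\bar w$.
> 2. Give each path its own color, different from $\epsilon$. Each real group takes the color of its path, and so do its members at that time.
> 3. For each leg $(i,g,h)$ on a covered edge, give $i$ the color of that edge's path throughout $[t(g),t(h)]$.
> 4. Give $\epsilon$ to each individual at every time at which it is still uncolored.

Two assignments to the same individual can meet only at the time of a real group containing it, and both then use that group's color. The output is therefore well defined. We denote it by $\chi_{\rm PCC}$.

The restriction to covered edges in step 3 is the one used in the analysis of [5, Proposition 4]. The pseudocode printed there loops over all edges. Section 4 shows that the restriction is necessary.

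#### 3.2.3 Performance Analysis

We bound the algorithm's cost from above and the cost of an arbitrary valid coloring from below, both in terms of uncovered legs.

**Proposition 1.** *The coloring $\chi_{\rm PCC}$ is valid, has no visits or absences, and satisfies $c(\chi_{\rm PCC})\le 2\alpha\,\bar w(\mathcal P^*)$.*

*Proof.* A path has at most one vertex at each time, which gives validity. Step 2 rules out visits. Suppose $i$ has the color of a real group $f$ at time $t(f)$. If it received this color in step 2, then $i\in f$ by validity. Otherwise $i$ has a leg on an edge $(g,h)$ of the path of $f$, with $t(g)\le t(f)\le t(h)$. Time increases along that path, so $f$ is $g$ or $h$, and again $i\in f$. Thus there are no absences.

An individual that is never observed always has color $\epsilon$, so every switch lies in a leg. A leg on a covered edge contains no switch. A leg on an uncovered edge has color $\epsilon$ at all its interior times, so it contains at most two. □

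The next lemma replaces the induction of [5].

**Lemma 2.** *For every valid coloring $\chi$, there is a path cover $\mathcal P$ of $D$ with*

$$\bar w(\mathcal P)\le s(\chi)+a_0(\chi)+2v(\chi).$$

*Proof.* Call a leg $(i,g,h)$ *free* if, under $\chi$, $i$ has no switch, absence or visit within $[t(g),t(h)]$. Let $M$ be the set of edges that carry at least one free leg.

We claim that no two edges of $M$ share a tail. A dummy lies on only one edge, so consider a free leg $(i,g,h)$ with $g$ real. Since $i$ neither visits nor switches, it has color $\chi(g)$ throughout the leg. Since it neither visits nor is absent, the real groups of that color during the leg are exactly the real groups containing $i$ during the leg. Hence

> $h$ is the first real group of color $\chi(g)$ after $g$, or $h=g^+$ if there is no such group.

So $g$ determines $h$, as claimed. By reversing time, no two edges of $M$ share a head. Thus $M$ is the covered set of a path cover $\mathcal P$.

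No leg on an uncovered edge is free, so each such leg contains a switch, a visit or an absence. By validity, an observed individual that is absent from one group is also visiting its own. Each such leg therefore contains a switch, a visit, or an absence at an unobserved time. By (L), a visit lies in at most two legs, and each of the other two kinds of event lies in at most one. The inequality follows. □

Combining the two bounds gives the main theorem of [5].

**Theorem 3.** *For every interaction sequence and all $\alpha,\beta_1,\beta_2>0$, Algorithm PCC produces in polynomial time a valid coloring whose cost is at most $\rho_2$ times the optimum, where*

$$\mu_2=\min\left\{\alpha,\beta_1,\frac{\beta_2}{2}\right\},\qquad \rho_2=\frac{2\alpha}{\mu_2}=\max\left\{2,\frac{2\alpha}{\beta_1},\frac{4\alpha}{\beta_2}\right\}.$$

*Proof.* Let $\chi$ be an optimal coloring. Proposition 1, the minimality of $\mathcal P^*$, and Lemma 2 give

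$$c(\chi_{\rm PCC})\le 2\alpha\,\bar w(\mathcal P^*)\le 2\alpha\bigl(s(\chi)+a(\chi)+2v(\chi)\bigr)\le\frac{2\alpha}{\mu_2}\,c(\chi).\qquad\square$$

Positivity is needed only to divide by $\mu_2$. The inequality $\mu_2\,c(\chi_{\rm PCC})\le2\alpha\,c(\chi)$ holds for all nonnegative costs.

### 3.3 Approximation via Bipartite Matching

Suppose that everyone is observed at every time. Then there are no dummies, and all edges join consecutive times. Finding $\mathcal P^*$ splits into one maximum weight matching problem for each pair of consecutive times. In this case PCC is the algorithm MatchingCommunities of [5, 6], and we recover [5, Theorem 3].

**Corollary 4.** *If all individuals are observed at all times and $\alpha,\beta_2>0$, then Algorithm PCC is a $\rho_1$-approximation, where $\rho_1=\max\{1,2\alpha/\beta_2\}$.*

*Proof.* Each leg is a single step and so contains at most one switch. Also, $a_0(\chi)=0$ for every $\chi$. For an optimal $\chi$, the proof of Proposition 1 and Lemma 2 now give

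$$c(\chi_{\rm PCC})\le\alpha\,\bar w(\mathcal P^*)\le\alpha\bigl(s(\chi)+2v(\chi)\bigr)\le\rho_1\,c(\chi).\qquad\square$$

## 4. TIGHT EXAMPLES

Each of the three terms in $\rho_2$ is forced by an instance that admits a coloring with a single charged event. In the examples, semicolons separate time steps and a dash marks a time with no groups. None of the examples has dummies.

**Proposition 5.** *For all $\alpha,\beta_1,\beta_2>0$, there is an instance with at most four individuals and five time steps on which the cost of Algorithm PCC is positive and exactly $\rho_2$ times the optimum.*

*Proof.* Consider the following three instances. In each, the minimizing cover is unique, and only individual 1 pays under PCC.

*One switch.* Take $\langle\{1,2,3\};\ -;\ \{1\},\{2,3\}\rangle$. The two edges share a tail, and PCC covers the one of weight 2. Individual 1 passes through $\epsilon$ and pays $2\alpha$. Letting it keep its first color at time 2 costs only $\alpha$.

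*One absence.* Take $\langle\{1,2\};\ \{2\};\ \{1,2\}\rangle$. All three edges have weight 1, and the long edge conflicts with both short ones. PCC covers the short edges, and individual 1 pays $2\alpha$. Using one color for everything costs $\beta_1$.

*One visit.* Take $\langle\{1,2,3,4\};\ -;\ \{1\};\ -;\ \{1,2,3,4\}\rangle$. The edge from the first group to the last has weight 3 and conflicts with both other edges, each of weight 1. PCC covers it, and individual 1 pays $4\alpha$. Coloring the middle group blue, and the other groups and all individuals red, costs $\beta_2$.

By Theorem 3, the three optima are positive. The ratios are therefore at least $2$, $2\alpha/\beta_1$ and $4\alpha/\beta_2$, respectively. One of these numbers is $\rho_2$, and Theorem 3 shows that no ratio exceeds it. □

Times with no groups can be avoided by adding one individual who is always observed alone. With a color of its own, this individual changes none of the costs above.

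Lengthening the second example shows why step 3 must be restricted to covered edges. In $\langle\{1,2\};\{2\};\dots;\{2\};\{1,2\}\rangle$, with $T\ge3$ time steps, the minimizing cover is the single path through all groups. If individual 1 kept its color along its uncovered edge, it would pay $(T-2)\beta_1$. The optimum is at most $2\alpha$, so for positive costs the ratio would be unbounded.

## 5. CONCLUSIONS

The path cover guarantee of Tantipathananandh and Berger-Wolf follows from the fact that a free leg leaving a group has only one possible destination, and a free leg entering it has only one possible origin. A single count then gives the factor $\rho_2$ for general data and the factor $\rho_1$ for fully observed data. For positive costs, $\rho_2$ is the exact worst-case ratio of Algorithm PCC. A better general guarantee therefore requires a different algorithm. Our examples do not rule one out for the variants in [5] that recolor individuals by dynamic programming.

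## 6. REFERENCES

[1] T. Y. Berger-Wolf and J. Saia. A framework for analysis of dynamic social networks. In *Proc. 12th ACM SIGKDD Intl. Conf. on Knowledge Discovery and Data Mining*, pages 523–528, 2006.

[2] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*. MIT Press, 2nd edition, 2001.

[3] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[4] G. Rossetti and R. Cazabet. Community discovery in dynamic networks: a survey. *ACM Computing Surveys*, 51(2), 2018. arXiv:1707.03186.

[5] C. Tantipathananandh and T. Berger-Wolf. Constant-factor approximation algorithms for identifying dynamic communities. In *Proc. 15th ACM SIGKDD Intl. Conf. on Knowledge Discovery and Data Mining*, 2009.

[6] C. Tantipathananandh, T. Berger-Wolf, and D. Kempe. A framework for community identification in dynamic social networks. In *Proc. 13th ACM SIGKDD Intl. Conf. on Knowledge Discovery and Data Mining*, pages 717–726, 2007.
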